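\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A\hspace{-3pt}}
\newtheorem{assumptionL}{L\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rset}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\rP}{\mathrm P}
\newcommand{\bP}{\bar{\mathrm P}}
\newcommand{\rQ}{\mathrm Q}
\newcommand{\rR}{\mathrm R}
\newcommand{\rJ}{\mathrm J}
\newcommand{\rS}{\mathrm S}
\newcommand{\rD}{\mathrm D}
\newcommand{\sD}{\mathsf D}
\newcommand{\sG}{\mathsf G}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\cE}{\mathcal E}
\newcommand{\W}{\mathbf W}
\newcommand{\Ov}{\mathbf O}
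\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Aref}[1]{\textbf{A}\ref{#1}}
\newcommand{\Lref}[1]{\textbf{L}\ref{#1}}

\title{Exponential slowdown by Metropolis adjustment\\ at acceptance rates close to one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durmus and Eberle asked how high the acceptance rate must be for a
Metropolis-adjusted chain to mix as well as its unadjusted counterpart.
We show that it is not enough for this rate to tend to one, even for Langevin
algorithms on their ``nice'' models. For step sizes
$d^{-1/2}\ll\gamma\ll d^{-1/3}$ we construct a smooth, non-log-concave target on
$\rset^d$ for which the unadjusted Langevin algorithm converges in Wasserstein
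distance with dimension-free constants and the mean acceptance probability tends to
one. Yet the adjusted algorithm (MALA) needs at least of order
$\gamma^{-1}\exp(c\gamma^2d)$ steps from a warm start. The order of the exponent is optimal.
Under dimension-free smoothness, dissipativity and convergence assumptions which
the example satisfies, and in the same range of step sizes, lazy MALA mixes in
$\gamma^{-1}\exp(C\gamma^2d)\log^2d$ steps from every point of a ball of radius of
order $d^{1/2}$. For general Metropolis--Hastings chains whose proposal chain mixes in
$n$ steps, we show that the critical order of a uniform bound on the rejection
probabilities is $n^{-1/2}$.
\end{abstract}

\section{Introduction}

This paper compares the mixing of an inexact Markov Chain Monte Carlo method with
that of its Metropolis adjustment. Our main example has a target distribution $\pi$ on
$\rset^d$ with density proportional to $\e^{-U}$. The \emph{unadjusted Langevin
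algorithm} (ULA) with step size $\gamma>0$ is the Markov chain
\begin{equation}\label{eq:ula}
X_{k+1}=m(X_k)+\sqrt{2\gamma}\,G_{k+1},\qquad m(x)=x-\gamma\nabla U(x),
\end{equation}
where the $G_k$ are independent standard normal vectors. We write $\rR_\gamma$ for its
kernel and $\pi_\gamma$ for its invariant measure. The \emph{Metropolis-adjusted
Langevin algorithm} (MALA) \cite{RT} accepts a move of \eqref{eq:ula} from $x$ to $y$
with probability $\alpha(x,y)=\exp(-\cE(x,y)_+)$, where
\begin{equation}\label{eq:energy}
\cE(x,y)=U(y)-U(x)-\tfrac12\ps{y-x}{\nabla U(x)+\nabla U(y)}
+\tfrac\gamma4\big(|\nabla U(y)|^2-|\nabla U(x)|^2\big).
\end{equation}
Its kernel $\rP_\gamma$ is reversible with respect to $\pi$.

Durmus and Eberle \cite{DE} single out a class of ``nice'' models, characterized mainly
by a bounded Hessian and by $|\nabla\Delta U|^2+\|\nabla^3U\|_{\mathrm F}^2=O(d)$. For
these they prove that the Wasserstein distance between $\pi_\gamma$ and $\pi$ is
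$O(\gamma d^{1/2})$, provided that ULA or the Langevin diffusion converges with
dimension-free constants. For strongly convex $U$, the condition on third derivatives has
since been removed \cite{PW}. In \cite[Section 3.3]{DE} the authors discuss whether
convergence of the unadjusted chain carries over to the adjusted one. They remark that this
is plausible, but unproved, when the acceptance rate is ``sufficiently high'', and they ask
what that phrase should mean. They also suggest that MALA might admit better cold start bounds
on subclasses of nice models.

The closest work on this question is by Bou-Rabee and Oberd\"orster \cite{BO}, see also
\cite{Ob}. If the unadjusted chain mixes in $n$ steps, they transfer this bound when the
rejection probability is at most a small multiple of $1/n$, so that with good probability no
rejection occurs in $n$ steps. For MALA this requires $\gamma=O(d^{-1})$, even on a Gaussian
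target. For strongly log-concave targets, step sizes of order $d^{-1/2}$, up to logarithms, are
known to work from a warm start \cite{Ch,WSC}, and such a start can be produced by another
algorithm \cite{AC}. These results use the isoperimetry of $\pi$, not the mixing of ULA. The
exponential lower bounds in \cite{Ch,LST} come from regions where almost all proposals are
rejected. In fixed dimension, \cite{LZL} gives a geometrically ergodic adjusted chain whose
proposal chain is not geometrically ergodic, although the acceptance rate tends to one in the tails.

The standard normal distribution shows where to look for a counterexample. Put
\begin{equation}\label{eq:rho}
\rho(x)=\frac{|x|^2-d}{2\sqrt d}.
\end{equation}
If $U(x)=|x|^2/2$, then $\pi_\gamma$ is centered normal with covariance
$(1-\gamma/2)^{-1}\mathrm I_d$. Under both $\pi$ and $\pi_\gamma$ the function $\rho$ has
fluctuations of order one, but its mean is $0$ under $\pi$ and about $\gamma d^{1/2}/4$ under
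$\pi_\gamma$. Moreover, $\cE(x,y)=\frac12\gamma d^{1/2}(\rho(y)-\rho(x))$, and a typical step
changes $\rho$ by an amount of order $\gamma^{1/2}$. The rejection rate is therefore of order
$\gamma^{3/2}d^{1/2}$, as in the classical scaling theory \cite{RR}. Thus for
\begin{equation}\label{eq:window}
d^{-1/2}\ll\gamma\ll d^{-1/3}
\end{equation}
almost all proposals are accepted, and nevertheless the two chains live on different
spherical shells. The gap between the shells is wide enough to build, with a bounded Hessian, a wall of
height of order $\gamma^2d$ across the inner shell only.

Our main result, Theorem \ref{thm:lower}, carries out this construction within the nice models.
The wall slows MALA down by a factor $\exp(c\gamma^2d)$ without increasing the order of
the rejection rate. ULA is pushed away from the wall by its own bias, so quickly that it
converges from \emph{every} initial distribution in $\mathcal P_2(\rset^d)$ with universal constants.
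Theorem \ref{thm:upper} shows that the exponent $\gamma^2d$ is of the largest possible order in a
subclass of nice models that contains the example and requires no convexity. In this subclass,
MALA inherits the mixing of ULA up to logarithmic factors, even from a cold start, when
$\gamma$ is of order $d^{-1/2}$. Finally, Theorem \ref{thm:general} and Example \ref{ex:walk}
answer the question for general Metropolis--Hastings chains: the critical order of a
uniform bound on the rejection probabilities is $n^{-1/2}$.

The results are stated in Section \ref{sec:main} and discussed in Section \ref{sec:appl}.
Section \ref{sec:proofs} contains the proofs.

\section*{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the
operator and Frobenius norms, and $\W_p$ for the Euclidean Wasserstein distance on the set
$\mathcal P_p(\rset^d)$ of probability measures with finite $p$-th moment. The matrix
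$\nabla^3U(x)[v]$ is the derivative of $\nabla^2U$ at $x$ in direction $v$. We set
$\tv{\mu-\nu}=\sup_\sA|\mu(\sA)-\nu(\sA)|$ and define the \emph{overlap}
\[
\Ov(\mu,\nu)=1-\tv{\mu-\nu}=\inf_\sA\{\mu(\sA)+\nu(\sA^c)\}.
\]
The lazy version of a kernel $\rP$ is $\bP=(\mathrm I+\rP)/2$. Throughout, $G$ is a standard
normal vector in $\rset^d$.

\section{Main results}\label{sec:main}

We begin in a general setting. Let $\rQ$ be a Markov kernel on a Polish space $\mathsf X$, let
$\alpha:\mathsf X^2\to(0,1]$ be measurable, and put $a(x)=\int\alpha(x,y)\rQ(x,\dd y)$. Suppose
that the adjusted kernel
\[
\rP(x,\dd y)=\alpha(x,y)\rQ(x,\dd y)+(1-a(x))\delta_x(\dd y)
\]
is reversible with respect to a probability measure $\pi$. The key quantity is
\[
\omega(x)=\log\Big(a(x)\int\alpha(x,y)^{-1}\rQ(x,\dd y)\Big)\ \ge0 .
\]
It measures the fluctuations of $\log\alpha$ and is of second order in them. Indeed, if
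$\alpha\ge\e^{-\sigma}$, then Hoeffding's lemma applied to $\pm\log\alpha$ gives
$\omega\le\sigma^2/4$.

\begin{assumption}\label{A}
There are a measurable set $\sD$ and constants $a_0\in(0,1]$ and $\omega_0,\beta\ge0$ such that
$\pi(\sD^c)\le\beta$ and, for all $x\in\sD$,
\[
a(x)\ge a_0,\qquad\omega(x)\le\omega_0,\qquad\rQ(x,\sD^c)\le\beta .
\]
\end{assumption}

For $n\ge1$ and $\eta,\varepsilon\in(0,1]$, and with a sufficiently large universal constant
$C_*$, let
\[
T(n,\eta,\varepsilon)=\Big\lceil\frac{C_*n}{a_0^2\eta}\log\frac{2n}{a_0\eta\varepsilon}\Big\rceil .
\]

\begin{theorem}\label{thm:general}
Assume \Aref{A}, and suppose that $\tv{\delta_x\rQ^n-\delta_y\rQ^n}\le1/2$ for all
$x,y\in\sD$. Let $T=T(n,\e^{-n\omega_0}/8,\varepsilon)$. If $T^3\beta\le\varepsilon^2$, then
$\tv{\delta_x\bP^T-\pi}\le\varepsilon$ for all $x\in\sD$.
\end{theorem}

The proof is given in Section \ref{sec:pgeneral}. If $\sD=\mathsf X$ and
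$\alpha\ge\e^{-\sigma}$ with $\sigma\le1$, the lazy adjusted chain thus mixes in
$O(\e^{n\sigma^2/2}\,n\log(2n))$ steps, and only a logarithm is lost when
$\sigma=O(n^{-1/2})$. In comparison, \cite{BO} needs rejection probabilities of order $1/n$. On
the other hand, that result does not use reversibility and involves only $a$, not $\omega$.
A square root threshold was obtained in a different problem, the perturbation of Gibbs samplers
on graphical models, in \cite{LLS}. The order $n^{-1/2}$ cannot be improved.

\begin{example}\label{ex:walk}
Fix integers $q\ge2$ and $s\ge4$. On $\{-sq,\dots,sq\}$ let $\rQ$ move left with probability
$1/4$ and right with probability $\e^{-1/q}/4$, moves out of the interval being suppressed.
Copies driven by the same moves have all merged once the rightmost one reaches $-sq$. The drift
to the left is at least $1/(8q)$, so this takes at most $16sq^2$ steps on average. Hence the
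hypothesis of Theorem \ref{thm:general} holds with $n=32sq^2$.

The kernel $\rQ$ is reversible for the weights $\e^{-i/q}$. Its Metropolis adjustment for
$\pi(i)\propto\e^{|i|/q}$ therefore has $\alpha\ge\e^{-\sigma}$ with $\sigma=2/q$, and
$n\sigma^2=128s$. We have $\pi(|i|\le q)\le(2q+1)\e/(2q\e^{s-1})\le12\e^{-s}$. So the function
$i\mapsto(-1)\vee(i/q)\wedge1$ has variance at least $1/2$ and Dirichlet form at most
$6q^{-2}\e^{-s}$. The inverse spectral gap of $\rP$ is thus at least $n\e^s/(384s)$, which
exceeds $n$ by a factor that grows exponentially in $n\sigma^2$.
\end{example}

\subsection{A lower bound for MALA}

We now turn to Langevin algorithms, for which $\rQ=\rR_\gamma$ and the proposal can no longer be
chosen independently of the target. The following conditions involve a constant $L\ge1$.

\begin{assumptionL}\label{L1}
$U\in\mathrm C^4(\rset^d)$, $|\nabla U(0)|\le L\sqrt d$, and for all $x,v\in\rset^d$,
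\begin{gather*}
\|\nabla^2U(x)\|\le L,\qquad\|\nabla^3U(x)[v]\|_{\mathrm F}\le L|v|,\qquad|\Delta^2U(x)|\le Ld,\\
\ps{x}{\nabla U(x)}\ge|x|^2/L-Ld .
\end{gather*}
\end{assumptionL}

\begin{assumptionL}\label{L2}
For the step size $\gamma$ under consideration, all $x,y\in\rset^d$ and all $n\ge0$,
\[
\W_1(\delta_x\rR_\gamma^n,\delta_y\rR_\gamma^n)\le L\e^{-n\gamma/L}|x-y| .
\]
\end{assumptionL}

The condition on $\nabla^3U$ is the strong Hessian Lipschitz condition of \cite{CGJ}. It implies
\begin{equation}\label{eq:nice}
|\nabla\Delta U|^2\le L^2d,\qquad\|\nabla^3U\|_{\mathrm F}^2\le L^2d ,
\end{equation}
so \Lref{L1} describes a subclass of the nice models of \cite{DE}.

Fix an even smooth function $\chi:\rset\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes
outside $[-2,2]$. For $r\ge1$, and with $\rho$ as in \eqref{eq:rho}, define
\begin{equation}\label{eq:Ur}
U_r(x)=\frac{|x|^2}2+4r^2\,\chi\Big(\frac{x_1}r\Big)\,\chi\Big(\frac{\rho(x)}{3r}\Big).
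\end{equation}

\begin{theorem}\label{thm:lower}
There are universal constants $r_0,K,L_0,C\ge1$ and $\gamma_0>0$ such that the following holds
for $U=U_r$ whenever $r\ge r_0$ and $Krd^{-1/2}\le\gamma\le\gamma_0$.
\begin{enumerate}
\item[(i)] \Lref{L1} and \Lref{L2} hold with $L=L_0$. Moreover, for all
$\mu,\nu\in\mathcal P_2(\rset^d)$ and $n\ge0$,
\[
\W_2(\mu\rR_\gamma^n,\nu\rR_\gamma^n)\le\sqrt2\,\e^{-n\gamma/2}\,\W_2(\mu,\nu).
\]
In particular, $\rR_\gamma$ has a unique invariant measure $\pi_\gamma\in\mathcal P_2(\rset^d)$.
\item[(ii)] If also $\gamma\le d^{-1/3}$, then the rejection probability satisfies
\[
\int(1-a)\,\dd\pi+\int(1-a)\,\dd\pi_\gamma\le C\gamma^{3/2}d^{1/2},
\]
and $1-a\le C\gamma^{3/2}d^{1/2}$ on a set $\sG$ with $\pi(\sG^c)\le4\e^{-1/(8\gamma)}\le4\e^{-3r^2}$.
\item[(iii)] The spectral gap of $\rP_\gamma$ is at most $C\gamma\e^{-r^2}$. There is a
probability measure $\mu\le2\pi$ such that for all $n\ge0$,
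\[
\tv{\mu\rP_\gamma^n-\pi}\ge\tfrac12-C(1+n\gamma)\e^{-r^2}.
\]
The same bounds hold for $\bP_\gamma$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:plower}. For a step size in the range \eqref{eq:window},
the choice $r=\gamma d^{1/2}/K$ gives a slowdown of order $\exp(\gamma^2d/K^2)$ at a vanishing
rejection rate.

\subsection{A matching upper bound}

Under \Lref{L1}, define the cold start mixing time of lazy MALA by
\[
\tmix(\varepsilon)=\min\big\{n:\ \tv{\delta_x\bP_\gamma^n-\pi}\le\varepsilon
\text{ whenever }|x|\le4L\sqrt d\big\}.
\]

\begin{theorem}\label{thm:upper}
For every $L\ge1$ there are $c,C,d_0\in(0,\infty)$, depending only on $L$, with the following
property. Let $d\ge d_0$ and $d^{-1/2}\le\gamma\le cd^{-1/3}$, and assume \Lref{L1} and
\Lref{L2}. Then for all $\varepsilon\in[\exp(-d^{1/3}),1/2]$,
\[
\tmix(\varepsilon)\le\gamma^{-1}\,\e^{C\gamma^2d}\,\log(d)\,\log(d/\varepsilon).
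\]
\end{theorem}

The proof, in Section \ref{sec:pupper}, rests on the bound $\omega=O(\gamma^3d)$. This bound
holds on the whole ball, including at points where $a$ is exponentially small. Inserting it
into Theorem \ref{thm:general} would give the exponent $\gamma^2d\log d$. We remove the logarithm by
comparing the two chains in Wasserstein distance, except during the last $\lceil1/\gamma\rceil$
accepted moves.

\section{Adjustment in high dimension: consequences}\label{sec:appl}

\subsection{The worst-case cost of adjustment}

\begin{corollary}\label{cor}
Let $L\ge L_0$. There are $c,C,d_0\in(0,\infty)$, depending only on $L$, such that for
$d\ge d_0$ and $Kr_0d^{-1/2}\le\gamma\le cd^{-1/3}$,
\[
c\,\gamma^{-1}\e^{c\gamma^2d}\ \le\ \sup_U\tmix(1/4)\ \le\ \gamma^{-1}\e^{C\gamma^2d}\log^2d ,
\]
where the supremum is over all $U$ satisfying \Lref{L1} and \Lref{L2}.
\end{corollary}

\begin{proof}
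The upper bound follows from Theorem \ref{thm:upper}. For the lower bound take $U_r$ with
$r=\gamma d^{1/2}/K$, the measure $\mu$ of Theorem \ref{thm:lower}(iii), and $n=\tmix(1/4)$. By
Lemma \ref{lem:local} below, $\mu(|x|>4L\sqrt d)\le2\cdot4^{-d}$. Hence
$\tv{\mu\bP_\gamma^n-\pi}\le1/3$, and so $1+n\gamma\ge\e^{r^2}/(6C)$ with the constant $C$ of Theorem
\ref{thm:lower}. That constant does not depend on $r_0$, so we may assume $\e^{r_0^2}\ge12C$.
Then $n\gamma\ge\e^{r^2}/(12C)$.
\end{proof}

For comparison, under \Lref{L1} and \Lref{L2} two ULA chains started in the same ball are within
total variation distance $1/4$ after $O(\gamma^{-1}\log d)$ steps, by Lemma \ref{lem:shift} and
Pinsker's inequality. Three step sizes illustrate the results.
\begin{enumerate}
\item[(i)] For $\gamma=d^{-1/2}$, lazy MALA mixes from a cold start in $O(d^{1/2}\log^2d)$ steps.
This is the scaling found for the transient phase on Gaussian targets in \cite{CRR}. It applies
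to potentials satisfying \Lref{L1} that are strongly convex, or more generally have an
asymptotically contractive drift with dimension-free parameters, since \Lref{L2} then holds by
\cite{EM}; see \cite[Section 3.1]{DE}.
\item[(ii)] For $\gamma=d^{-2/5}$, the example has rejection rate $O(d^{-1/10})$. ULA mixes in
$O(d^{2/5}\log d)$ steps and MALA needs $\exp(cd^{1/5})$ steps.
\item[(iii)] For $\gamma=\theta d^{-1/3}$ with a small fixed $\theta$, the acceptance rate
exceeds any prescribed level below one, and MALA needs $\exp(c\theta^2d^{1/3})$ steps.
\end{enumerate}

\subsection{Convergence of the scheme and of the diffusion}

The bias bounds of \cite[Section 2.1]{DE} assume either that ULA or that the diffusion
converges in Wasserstein distance, with prefactor $A$ and rate $c$. At a given step size these two
properties can be exponentially far apart. For $U_r$, ULA converges with $A=\sqrt2$ and $c=1/2$
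at every $\gamma\in[Krd^{-1/2},\gamma_0]$. By \eqref{eq:strip} below, the function
$g(x)=(-1)\vee(x_1/r)\wedge1$ satisfies $\int|\nabla g|^2\dd\pi\le3\e^{-r^2}$ and
$\Var_\pi(g)\ge1-3\e^{-r^2}$. Hence the spectral gap of the diffusion is $O(\e^{-r^2})$.

\subsection{Monitoring the acceptance rate}

A strategy put forward in \cite[Section 3.3]{DE} is to decrease the step size of the unadjusted
chain until the observed acceptance probabilities are high, and then to switch the adjustment
on. Such a test does not certify that the adjusted chain mixes. For a small fixed $\theta$ and
$r=\theta d^{1/6}/K$, ULA converges rapidly for $U_r$ at all step sizes between $\gamma_0$ and
$\theta d^{-1/3}$. At the latter step size its mean acceptance probability in equilibrium is at least
$1-C\theta^{3/2}$. The acceptance probabilities of MALA give no warning either: by a union bound,
the chain started from $\mu\le2\pi$ stays in $\sG$ during its first $\e^{r^2}$ steps with
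probability at least $1-16\e^{-2r^2}$. Our lower bound concerns the spectral gap and the initial
law $\mu$. We make no claim about the law of MALA started exactly from $\pi_\gamma$.

\section{Proofs}\label{sec:proofs}

We use the Gaussian Poincar\'e inequality and the following standard facts.
\begin{itemize}
\item $\PP(|G|>2\sqrt d)\le\e^{-d/2}$, and for $0\le t\le\sqrt d/2$,
\begin{equation}\label{eq:tails}
\PP(|G_1|>t)\le2\e^{-t^2/2},\qquad\PP(|\rho(G)|>t)\le2\e^{-t^2/2},
\end{equation}
where $G_1$ denotes the first coordinate of $G$.
\item If $f$ is $1$-Lipschitz, then $f(G)$ exceeds its median by more than $t$ with probability
at most $\e^{-t^2/2}$.
\item The Maurey--Pisier inequality \cite{Pi}: if $f$ is locally Lipschitz and $f(G)$ is
integrable, then
\begin{equation}\label{eq:pisier}
\E\exp\big(f(G)-\E f(G)\big)\le\E\exp\big(\tfrac54|\nabla f(G)|^2\big).
\end{equation}
\item The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Ts}:
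$\Ov(\mu,\nu)\ge\frac12\exp(-\mathrm{KL}(\mu|\nu))$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:pgeneral}

Assume \Aref{A}. We consider the chain of accepted moves, with the adjustment turned off outside
$\sD$. Its kernel is
\[
\rJ(x,\dd y)=\frac{\alpha(x,y)}{a(x)}\,\rQ(x,\dd y)\quad\text{for }x\in\sD,\qquad
\rJ(x,\cdot)=\rQ(x,\cdot)\quad\text{for }x\notin\sD .
\]
The theorem follows immediately from the next two lemmas.

\begin{lemma}\label{lem:overlap}
For all probability measures $\mu,\nu$ and all $n\ge0$,
\[
\Ov(\mu\rJ^n,\nu\rJ^n)\ge\tfrac12\,\e^{-n\omega_0}\,\Ov(\mu\rQ^n,\nu\rQ^n)^2 .
\]
\end{lemma}

\begin{proof}
Let $(X_k)$ be a $\rQ$-chain with initial law $\mu$, and let $Z$ be the product of
$\alpha(X_k,X_{k+1})/a(X_k)$ over those $k<n$ for which $X_k\in\sD$. Then
$\mu\rJ^n(\sA)=\E[Z\one_\sA(X_n)]$, and successive conditioning gives
$\E[1/Z]\le\e^{n\omega_0}$. By the Cauchy--Schwarz inequality,
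$\mu\rQ^n(\sA)^2\le\e^{n\omega_0}\mu\rJ^n(\sA)$. Add the same inequality for $\nu$ and $\sA^c$,
use $u^2+v^2\ge(u+v)^2/2$, and minimize over $\sA$.
\end{proof}

The second lemma restores the holding times. Passing from averaged to deterministic times is
classical for reversible chains, see \cite{Al}; we need a localized version.

\begin{lemma}\label{lem:time}
Suppose that $\Ov(\delta_x\rJ^n,\delta_y\rJ^n)\ge\eta$ for all $x,y\in\sD$, and let
$T=T(n,\eta,\varepsilon)$. If $T^3\beta\le\varepsilon^2$, then
$\tv{\delta_x\bP^T-\pi}\le\varepsilon$ for all $x\in\sD$.
\end{lemma}

\begin{proof}
Put
\[
N=\lceil8n/a_0\rceil,\qquad\kappa=\frac{a_0\eta}{18},\qquad
k=\Big\lceil\frac4\kappa\log\frac{16N}{\varepsilon\kappa}\Big\rceil,\qquad M=kN .
\]
We choose $C_*$ so large that $T\ge5M$ for all values of the parameters.

\emph{Step 1: averaged times.} Let $\rP'(x,\cdot)=p(x)\rJ(x,\cdot)+(1-p(x))\delta_x$, where
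$p=a/2$ on $\sD$ and $p=1/2$ elsewhere. Then $\rP'(x,\cdot)=\bP(x,\cdot)$ for $x\in\sD$. Set
$\rS=N^{-1}\sum_{t<N}\bP^t$ and $\rS'=N^{-1}\sum_{t<N}(\rP')^t$. A $\rP'$-chain is a $\rJ$-chain
with geometric holding times whose conditional means are at most $2/a_0$. Given the $\rJ$-chain,
the $2n$-th jump thus occurs by time $N$ with probability at least $1/2$. Therefore
\[
\delta_x\rS'\ge\frac1{2N}\sum_{j=n}^{2n-1}\delta_x\rJ^j .
\]
Applying a kernel does not decrease the overlap, and $N\le9n/a_0$. Hence
$\Ov(\delta_x\rS',\delta_y\rS')\ge n\eta/(2N)\ge\kappa$ for $x,y\in\sD$.

A $\rP'$-chain started in $\sD$ leaves $\sD$ within $M$ steps with probability at most $M\beta$.
Coupling two $\rS'$-chains maximally at each step, we obtain
$\tv{\delta_x(\rS')^k-\delta_y(\rS')^k}\le\e^{-k\kappa}+2M\beta$ for $x,y\in\sD$. Also,
$\tv{\delta_x(\rS')^k-\delta_x\rS^k}\le M\beta$ for $x\in\sD$. Integrating over $y$ with respect to
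$\pi=\pi\rS^k$ gives
\begin{equation}\label{eq:cesaro}
\tv{\delta_x\rS^k-\pi}\le\tau:=\e^{-k\kappa}+5M\beta\qquad\text{for all }x\in\sD .
\end{equation}
Since $k\e^{-k\kappa/4}\le4/\kappa$, the choice of $k$ yields $2M\e^{-k\kappa/2}\le\varepsilon/2$.
Since $125M^3\beta\le\varepsilon^2$, also $2M(5M\beta)^{1/2}\le\varepsilon/2$. Thus
$2M\sqrt\tau\le\varepsilon$, and in particular $\tau\le1$.

\emph{Step 2: deterministic times.} Write $\rS^k=\sum_{t<M}w_t\bP^t$ with a probability vector
$(w_t)$, and choose $t_0<M$ with $w_{t_0}\ge1/M$. Fix $x\in\sD$. Then
$\delta_x\bP^{t_0}\le M\delta_x\rS^k$. By \eqref{eq:cesaro} we can write
$\delta_x\bP^{t_0}=f\pi+\nu'$, where $0\le f\le M$ and $\nu'\ge0$ has mass at most $M\tau$. Let
$f_0=f-\int f\dd\pi$. We have $|\rS^kf_0|\le M$ everywhere, and $|\rS^kf_0|\le M\tau$ on $\sD$ by
\eqref{eq:cesaro}. The operator $\bP$ is self-adjoint on $\mathrm L^2(\pi)$ with spectrum in
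$[0,1]$, and $\lambda^M\le\sum_tw_t\lambda^t$ on this interval. Hence
\[
\|\bP^Mf_0\|_{\mathrm L^2(\pi)}^2\le\|\rS^kf_0\|_{\mathrm L^2(\pi)}^2\le M^2(\tau^2+\beta)\le2M^2\tau .
\]
It follows that
$\tv{\delta_x\bP^{t_0+M}-\pi}\le\frac12M\sqrt{2\tau}+M\tau\le2M\sqrt\tau\le\varepsilon$. This
proves the lemma because $t_0+M\le T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:plower}

We assume from the outset that $K\ge12$, $r_0\ge1$ and $\gamma_0\le1/8$. In this section, $C$ and
the constants in $O(\cdot)$ are universal and do not depend on $K$, $r_0$ or $\gamma_0$. We will
first choose $K$, and then $r_0$ and $\gamma_0$. Put $b=\gamma\sqrt d$, so that
$12r\le Kr\le b\le\sqrt d/8$.

Write $U_r(x)=|x|^2/2+F(x)$ with $F=\varphi\circ\xi$, where
\[
\xi(x)=(x_1,\rho(x)),\qquad\varphi(s,t)=4r^2\chi(s/r)\chi(t/(3r)).
\]
The derivatives of $\varphi$ of order $j\le4$ are bounded by $Cr^{2-j}$. The function $F$ is
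supported in the shell $\Sigma=\{|\rho|\le6r\}$, on which $|x|^2=d+2\sqrt d\rho\le2d$.

\paragraph{Regularity.}
We have $\nabla\rho(x)=x/\sqrt d$ and
\[
\nabla^2F=(\rD\xi)^{\mathrm T}\,\nabla^2\varphi(\xi)\,\rD\xi+\partial_t\varphi(\xi)\,\mathrm I_d/\sqrt d .
\]
The matrix $\rD\xi$ has two rows and is bounded on $\Sigma$, and
$\|\mathrm I_d/\sqrt d\|_{\mathrm F}=1$. Hence, with a universal constant $\Lambda$,
\begin{equation}\label{eq:Fbounds}
|\nabla F|\le Cr\one_\Sigma,\qquad\|\nabla^2F\|\le\Lambda\one_\Sigma,\qquad
\|\nabla^3F[v]\|_{\mathrm F}\le C|v| .
\end{equation}
On functions of $\xi$, the Laplacian acts as
\[
\partial_s^2+2sd^{-1/2}\partial_s\partial_t+(1+2td^{-1/2})\partial_t^2+\sqrt d\,\partial_t .
\]
The square of this operator involves only derivatives of orders two to four, with coefficients that
are $O(d)$ on the support of $\varphi$. So $|\Delta^2F|\le Cd$. Finally, $U_r$ is even, so
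$\nabla U_r(0)=0$, and $\ps x{\nabla U_r(x)}\ge|x|^2-Cd$. This proves \Lref{L1}.

\paragraph{One step of ULA.}
Let $Y=m(x)+\sqrt{2\gamma}G$, where $m(x)=(1-\gamma)x-\gamma\nabla F(x)$. Then
$\E|Y|^2=|m(x)|^2+2\gamma d$ and $\Var|Y|^2=8\gamma|m(x)|^2+8\gamma^2d$. Using
\eqref{eq:Fbounds} and $(1-\gamma)^2+2\gamma=1+\gamma^2$, we find
\begin{align}
\E Y_1&=(1-\gamma)x_1+O(\gamma r),&\Var Y_1&=2\gamma,\label{eq:step1}\\
\E\rho(Y)&=(1-\gamma)^2\rho(x)+\tfrac12\gamma b+O(\gamma r),&
\Var\rho(Y)&\le C\gamma\big(1+|\rho(x)|/\sqrt d\big).\label{eq:step2}
\end{align}
The term $\gamma b/2$ is the outward drift caused by the discretization. For large $K$ it
dominates the force exerted by the wall.

\begin{proof}[Proof of (i)]
We compensate the expansion on $\Sigma$ by a bounded weight. Weights are used in this way for
diffusions with large noise in \cite{Mo}. Here it is the discretization bias that makes the weight
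decrease. Let $H=6b/K$, so that $H\ge6r$, and set
\[
\psi(t)=\frac14\int_t^\infty\chi(u)\,\dd u\in[0,1],\qquad V(x)=1+\psi(\rho(x)/H)\in[1,2].
\]
For all $t,t'\in\rset$,
\begin{equation}\label{eq:taylor}
|\psi(t')-\psi(t)-\psi'(t)(t'-t)|\le C(t'-t)^2/(1+t^2).
\end{equation}
For $|t|\le4$ this is Taylor's formula. For $|t|>4$ the left side is at most $1$, and it vanishes
unless $|t'-t|\ge|t|/2$.

Write $\rho=\rho(x)$. If $|\rho|\le2H$, then by \eqref{eq:step2},
\[
\E[\rho(Y)-\rho]\ge\gamma H(K/12-4-C)\ge\gamma HK/24
\]
provided that $K$ is large. We fix such a $K$ with $K\ge384\Lambda$. For every $x$,
\eqref{eq:step2} also gives
\[
\frac{\E[(\rho(Y)-\rho)^2]}{H^2+\rho^2}
\le C\,\frac{\gamma^2(\rho^2+b^2)+\gamma(1+|\rho|)}{H^2+\rho^2}\le C\gamma\,(\gamma K^2+1/H).
\]
Now $\psi'(\rho/H)$ is nonpositive, vanishes for $|\rho|>2H$, and equals $-1/4$ on $\Sigma$. If
$\gamma_0$ is small and $r_0$ is large, \eqref{eq:taylor} therefore yields
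\[
\rR_\gamma V\le V+\gamma-\frac{\gamma K}{96}\one_\Sigma
\le V\exp\Big(\gamma-\frac{\gamma K}{192}\one_\Sigma\Big).
\]
By \eqref{eq:Fbounds}, $\|\rD m\|^2\le\exp(-2\gamma+2\gamma\Lambda\one_\Sigma)$. Consequently,
\begin{equation}\label{eq:weight}
\|\rD m\|^2\,\rR_\gamma V\le\e^{-\gamma}V\qquad\text{on }\rset^d .
\end{equation}
Let $X_n^x$ solve \eqref{eq:ula} with $X_0^x=x$, using the same noise for all $x$. The chain rule
and $n$ applications of \eqref{eq:weight} give
\[
\E\|\rD_xX_n^x\|^2\le\E\Big[V(X_n^x)\prod_{k<n}\|\rD m(X_k^x)\|^2\Big]\le\e^{-n\gamma}V(x)\le2\e^{-n\gamma}.
\]
Integrating along the segment from $x$ to $y$, we get
$\E|X_n^x-X_n^y|^2\le2\e^{-n\gamma}|x-y|^2$. This implies the $\W_2$ bound and \Lref{L2}.
Existence and uniqueness of $\pi_\gamma$ follow from Banach's fixed point theorem, applied to a
power of $\rR_\gamma$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $v=y-x$, $\xi=\xi(x)$ and $\xi'=\xi(y)$. The quadratic part of $U_r$ does not contribute to the
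sum of the first three terms in \eqref{eq:energy}. Since
\[
\ps v{\nabla\rho(x)}=\rho(y)-\rho(x)-\frac{|v|^2}{2\sqrt d},\qquad
\ps v{\nabla\rho(y)}=\rho(y)-\rho(x)+\frac{|v|^2}{2\sqrt d},
\]
that sum equals
\[
\varphi(\xi')-\varphi(\xi)-\tfrac12\ps{\xi'-\xi}{\nabla\varphi(\xi)+\nabla\varphi(\xi')}
-\frac{|v|^2}{4\sqrt d}\big(\partial_t\varphi(\xi')-\partial_t\varphi(\xi)\big).
\]
For the last term of \eqref{eq:energy}, note that $|\nabla U_r|^2=\Psi\circ\xi$ with
\[
\Psi=d+2\sqrt d\,t+2s\,\partial_s\varphi+2(\sqrt d+2t)\partial_t\varphi+(\partial_s\varphi)^2
+\frac{2s}{\sqrt d}\partial_s\varphi\,\partial_t\varphi+\Big(1+\frac{2t}{\sqrt d}\Big)(\partial_t\varphi)^2 ,
\]
and that $|\nabla\Psi|\le C\sqrt d$ on $\rset^2$. As $\nabla^2\varphi$ is bounded, we conclude that
\begin{equation}\label{eq:Ebound}
|\cE(x,y)|\le C|\xi'-\xi|^2+C\big(\gamma\sqrt d+|v|^2/\sqrt d\big)|\xi'-\xi| .
\end{equation}

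Let $\sG=\{x:|\xi(x)|\le\gamma^{-1/2}\}$, and note that $\gamma^{-1/2}\le d^{1/4}\le\sqrt d/2$. For
$x\in\sG$ we have $|x|^2\le2d$, and hence $\E|Y-x|^4\le C\gamma^2d^2$. Since
$\gamma b^2=\gamma^3d\le1$, \eqref{eq:step1} and \eqref{eq:step2} give
$\E|\xi(Y)-\xi(x)|^2\le C\gamma$. By \eqref{eq:Ebound} and the Cauchy--Schwarz inequality,
\[
1-a(x)\le\E|\cE(x,Y)|\le C(\gamma+\gamma^{3/2}d^{1/2})\le C\gamma^{3/2}d^{1/2}\qquad\text{for }x\in\sG .
\]

It remains to bound the mass of $\sG^c$. For large $r_0$ we have
$\E\e^{-F(G)}\ge\PP(|G_1|\ge2r)\ge\e^{-3r^2}$, and so for every Borel set $\sA$,
\begin{equation}\label{eq:density}
\pi(\sA)\le\e^{3r^2}\,\E\big[\e^{-F(G)}\one_\sA(G)\big].
\end{equation}
Now $F\ge0$ and $3r^2\le3\gamma^2d/K^2\le1/(8\gamma)$. Hence \eqref{eq:tails} with
$t=(2\gamma)^{-1/2}$ gives $\pi(\sG^c)\le4\e^{-1/(8\gamma)}\le C\gamma^{3/2}$. Next, by
\eqref{eq:step1}, \eqref{eq:step2} and $b\ge1$, for every $x$,
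\[
\E|\xi(Y)|^2\le\big((1-\gamma)|\xi(x)|+C\gamma b\big)^2+C\gamma(1+|\xi(x)|)
\le(1-\gamma/2)|\xi(x)|^2+C\gamma b^2 .
\]
We iterate this bound and use that $\delta_x\rR_\gamma^n\to\pi_\gamma$ weakly. This gives
$\int|\xi|^2\dd\pi_\gamma\le Cb^2$. By Markov's inequality,
$\pi_\gamma(\sG^c)\le C\gamma^3d\le C\gamma^{3/2}d^{1/2}$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $\sB=\{|x_1|\le r\}$. On $\sB\cap\{|\rho|\le3r\}$ we have $F=4r^2$. By \eqref{eq:density} and
\eqref{eq:tails},
\begin{equation}\label{eq:strip}
\pi(\sB)\le\e^{3r^2}\big(\e^{-4r^2}+2\e^{-9r^2/2}\big)\le3\e^{-r^2}.
\end{equation}
The odd function $g(x)=(-1)\vee(x_1/r)\wedge1$ thus satisfies $\int g\,\dd\pi=0$ and
$\int g^2\dd\pi\ge1-3\e^{-r^2}$.

Let $(X,X')$ be one step of MALA with $X\sim\pi$. Then $g(X')=g(X)$ unless one of the two points
lies in $\sB$ or they lie on opposite sides of $\sB$. By reversibility,
\[
\mathcal D:=\tfrac12\E[(g(X')-g(X))^2]
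\le\E[(g(X')-g(X))^2\one_\sB(X)]+4\PP(X_1>r,\,X_1'<-r),
\]
where the subscript denotes the first coordinate. Both terms can only increase when $X'$ is
replaced by the proposal $Y$. By \eqref{eq:step1}, the first is at most
$\pi(\sB)(2\gamma+C\gamma^2r^2)/r^2$. If $x_1>r$ and $\gamma_0$ is small, then $\E Y_1\ge0$, so that
$\PP(Y_1<-r)\le\e^{-r^2/(4\gamma)}\le8\gamma\e^{-r^2}$. Hence $\mathcal D\le C\gamma\e^{-r^2}$, which
bounds the spectral gap.

Finally, let $\mu=(1+g)\pi$. Since $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$, the spectral theorem
gives
\[
2\tv{\mu\rP_\gamma^n-\pi}\ge\int g\,\rP_\gamma^ng\,\dd\pi\ge\int g^2\dd\pi-n\mathcal D
\ge1-C(1+n\gamma)\e^{-r^2}.
\]
For $\bP_\gamma$ the same argument applies with $\mathcal D/2$ in place of $\mathcal D$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pupper}

We work under the assumptions of the theorem, with $c$ small and $d_0$ large. Constants now depend
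only on $L$. Let $B=16L^2$ and $\sD=\{|x|^2\le Bd\}$. By \Lref{L1},
$|\nabla U(x)|\le L(\sqrt d+|x|)$ for all $x$.

\begin{lemma}\label{lem:local}
We have $\pi(\sD^c)\le4^{-d}$, and $\rR_\gamma(x,\sD^c)\le2\e^{-\sqrt d/B}$ for $x\in\sD$.
\end{lemma}

\begin{proof}
By the last condition in \Lref{L1}, $\pi$ has Gaussian tails. Integration by parts gives
$\int|x|^{2k}\ps x{\nabla U}\dd\pi=(d+2k)\int|x|^{2k}\dd\pi$. Hence
$\int|x|^{2k+2}\dd\pi\le4L^2d\int|x|^{2k}\dd\pi$ for $0\le k\le d$. So
$\int|x|^{2d}\dd\pi\le(4L^2d)^d$, and Markov's inequality yields the first claim.

If $2\gamma L^3\le1$, then for $x\in\sD$,
\[
|m(x)|^2\le(1-\gamma/L)|x|^2+3\gamma Ld\le Bd-13\gamma d .
\]
Thus $m(x)+\sqrt{2\gamma}G\notin\sD$ requires $|G|>2\sqrt d$ or
$2\sqrt{2\gamma}\ps{m(x)}G>5\gamma d$. These events have probabilities at most $\e^{-d/2}$ and
$\e^{-\gamma d/B}$, and $\gamma d\ge\sqrt d$.
\end{proof}

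\begin{lemma}\label{lem:energy}
Let $x\in\sD$, $Y=m(x)+\sqrt{2\gamma}G$ and $\ell=\cE(x,Y)_+=-\log\alpha(x,Y)$. Then
\[
\E\ell\le C\gamma^2d,\qquad\E\,\e^{\lambda(\ell-\E\ell)}\le1+C\gamma^3d\quad\text{for }|\lambda|\le2 .
\]
\end{lemma}

\begin{proof}
Write $m=m(x)$ and $u=\nabla U(x)$, so that $|u|\le C\sqrt d$ and $Y-x=Y-m-\gamma u$.

\emph{Step 1: the mean of $\cE$.} We use the identity
$\E f(Y)=f(m)+\int_0^\gamma\E\Delta f(m+\sqrt{2t}G)\,\dd t$. With \Lref{L1} and \eqref{eq:nice} it gives
\begin{gather*}
\E\Delta U(Y)=\Delta U(m)+O(\gamma d),\qquad\E U(Y)=U(m)+\gamma\Delta U(m)+O(\gamma^2d),\\
|\E\nabla U(Y)-\nabla U(m)|\le\gamma L\sqrt d .
\end{gather*}
Also $U(m)-U(x)=-\gamma|u|^2+O(\gamma^2d)$ and $|\nabla U(m)-u|\le C\gamma\sqrt d$. Gaussian
integration by parts gives $\E\ps{Y-m}{\nabla U(Y)}=2\gamma\E\Delta U(Y)$. It follows that both
$\E[U(Y)-U(x)]$ and $\frac12\E\ps{Y-x}{u+\nabla U(Y)}$ are equal to
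\[
-\gamma|u|^2+\gamma\Delta U(m)+O(\gamma^2d).
\]
Moreover, $|\E\nabla U(Y)|^2=|u|^2+O(\gamma d)$ and
$\E|\nabla U(Y)-\E\nabla U(Y)|^2\le2\gamma L^2d$. By \eqref{eq:energy},
\begin{equation}\label{eq:mean}
|\E\cE(x,Y)|\le C\gamma^2d .
\end{equation}

\emph{Step 2: the gradient of $\cE$.} Let $h(y)=\nabla U(y)-\nabla U(m)-\nabla^2U(y)(y-m)$.
Differentiating \eqref{eq:energy}, we get
\[
2\nabla_y\cE(x,y)=h(y)+\nabla U(m)-u+\gamma\nabla^2U(y)\big(u+\nabla U(y)\big).
\]
Hence
\begin{equation}\label{eq:Gamma}
\Gamma:=|\nabla_y\cE(x,Y)|\le|h(Y)|+C\gamma(\sqrt d+|G|).
\end{equation}
Integration by parts gives $\E[\nabla^2U(Y)(Y-m)]=2\gamma\E\nabla\Delta U(Y)$, so
$|\E h(Y)|\le3\gamma L\sqrt d$. Furthermore, $\rD h(y)=-\nabla^3U(y)[y-m]$, so
$\|\rD h(y)\|_{\mathrm F}\le L|y-m|$. The Poincar\'e inequality now yields
$\E|h(Y)|^2\le13\gamma^2L^2d$.

Let $\Pi$ be the projection onto the centered ball of radius $2\sqrt d$, and put
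\[
\zeta=\frac{|h(m+\sqrt{2\gamma}\,\Pi G)|}{4\gamma L\sqrt d}.
\]
This is a $1$-Lipschitz function of $G$. Its median is at most $2$, because
$\PP(\zeta>2)\le13/64+\e^{-d/2}<1/2$. Hence $\E\exp((1+\zeta^2)/8)\le C$. By convexity,
$\E\exp(\theta(1+\zeta^2))\le1+C\theta$ for $0\le\theta\le1/8$.

On $\{|G|\le2\sqrt d\}$, \eqref{eq:Gamma} gives $10\gamma\Gamma^2\le C\gamma^3d(1+\zeta^2)$, and
$C\gamma^3d\le1/8$ if $c$ is small. On the complement we use $|h(y)|\le2L|y-m|$, which gives
$10\gamma\Gamma^2\le C\gamma^2|G|^2$. By the Cauchy--Schwarz inequality,
\[
\E\big[\e^{C\gamma^2|G|^2}\one_{\{|G|>2\sqrt d\}}\big]\le(1-4C\gamma^2)^{-d/4}\e^{-d/4}
\le\e^{-d/8}\le\gamma^3d .
\]
Altogether,
\begin{equation}\label{eq:expgrad}
\E\exp(10\gamma\Gamma^2)\le1+C\gamma^3d .
\end{equation}

\emph{Step 3: conclusion.} As a function of $G$, $\lambda\ell$ is locally Lipschitz with squared
gradient at most $8\gamma\Gamma^2$. So the second claim follows from \eqref{eq:pisier} and
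\eqref{eq:expgrad}. By the Poincar\'e inequality and \eqref{eq:expgrad},
$\Var\cE(x,Y)\le2\gamma\E\Gamma^2\le C\gamma^3d$. With \eqref{eq:mean} and $\gamma d\ge1$, this
gives the first claim.
\end{proof}

The next estimate is standard; its proof is the usual shift argument, see for example \cite{AC2}.

\begin{lemma}\label{lem:shift}
For $n=\lceil1/\gamma\rceil$ and all $x,y\in\rset^d$, we have
$\mathrm{KL}(\delta_x\rR_\gamma^n|\delta_y\rR_\gamma^n)\le2L^2|x-y|^2$.
\end{lemma}

\begin{proof}
Let $(X_k)$ solve \eqref{eq:ula} with $X_0=x$, and put $\tilde X_k=X_k+(1-k/n)(y-x)$. Then
$\tilde X_0=y$, $\tilde X_n=X_n$, and $\tilde X_{k+1}=m(\tilde X_k)+u_k+\sqrt{2\gamma}G_{k+1}$.
Here $u_k=(x-y)/n+\gamma(\nabla U(\tilde X_k)-\nabla U(X_k))$ is a function of $\tilde X_k$ with
$|u_k|\le2\gamma L|x-y|$. By the chain rule, the relative entropy of $(\tilde X_k)_{k\le n}$ with
respect to ULA started at $y$ equals $\sum_{k<n}\E|u_k|^2/(4\gamma)\le n\gamma L^2|x-y|^2$. It
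remains to project to time $n$ and use $n\gamma\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $x\in\sD$, Jensen's inequality gives $a(x)\ge\e^{-\E\ell}$. Moreover,
$\e^{\omega(x)}=\E\e^{-(\ell-\E\ell)}\,\E\e^{\ell-\E\ell}$. By Lemmas \ref{lem:local} and
\ref{lem:energy}, \Aref{A} holds for $\rQ=\rR_\gamma$ with
\[
a_0=\e^{-C\gamma^2d},\qquad\omega_0=C\gamma^3d,\qquad\beta=2\e^{-\sqrt d/B}.
\]
Let $\rJ$ be the kernel defined in Section \ref{sec:pgeneral}.

\emph{Step 1: two $\rJ$-chains come within distance $O(\gamma\sqrt d)$.} For $x\in\sD$,
\[
\Var\big(\alpha(x,Y)/a(x)\big)\le\E\,\e^{-2(\ell-\E\ell)}-1\le C\gamma^3d .
\]
If $f$ is $1$-Lipschitz, then $\Var f(Y)\le2\gamma$, and therefore
\[
|\rJ f(x)-\rR_\gamma f(x)|=\big|\operatorname{Cov}\big(f(Y),\alpha(x,Y)/a(x)\big)\big|\le C\gamma^2\sqrt d .
\]
Outside $\sD$ the left side vanishes. We now telescope, as in Wasserstein perturbation theory
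\cite{RS}:
\[
\rJ^nf-\rR_\gamma^nf=\sum_{k<n}\rJ^{n-1-k}(\rJ-\rR_\gamma)\rR_\gamma^kf .
\]
By \Lref{L2}, $\rR_\gamma^kf$ is $L\e^{-k\gamma/L}$-Lipschitz. Hence
$\W_1(\delta_x\rJ^n,\delta_x\rR_\gamma^n)\le C\gamma\sqrt d$ for all $x$ and $n$.

Let $n_1=\lceil L\gamma^{-1}\log(8L^2\sqrt d)\rceil$. For $x,y\in\sD$ put $\mu=\delta_x\rJ^{n_1}$
and $\nu=\delta_y\rJ^{n_1}$. By \Lref{L2} and $\gamma\sqrt d\ge1$, there is a constant $C_1$ such that
\[
\W_1(\mu,\nu)\le1+2C\gamma\sqrt d\le C_1\gamma\sqrt d .
\]

\emph{Step 2: merging.} Let $n_2=\lceil1/\gamma\rceil$. Under an optimal coupling of $\mu$ and
$\nu$, the two points are within distance $2C_1\gamma\sqrt d$ with probability at least $1/2$.
Lemma \ref{lem:shift} and the Bretagnolle--Huber inequality therefore give
\[
\Ov(\mu\rR_\gamma^{n_2},\nu\rR_\gamma^{n_2})\ge\tfrac14\exp(-8L^2C_1^2\gamma^2d).
\]
We have $n_2\omega_0\le C\gamma^2d$ and $\gamma^2d\ge1$. So by Lemma \ref{lem:overlap}, with
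$n=n_1+n_2\le C\gamma^{-1}\log d$,
\[
\Ov(\delta_x\rJ^n,\delta_y\rJ^n)\ge\eta:=\e^{-C\gamma^2d}\qquad\text{for all }x,y\in\sD .
\]

\emph{Step 3: conclusion.} After enlarging $C$,
\[
T=T(n,\eta,\varepsilon)\le\gamma^{-1}\e^{C\gamma^2d}\log(d)\log(d/\varepsilon).
\]
For the stated ranges of $\gamma$ and $\varepsilon$, this gives $\log(T^3/\varepsilon^2)\le Cd^{1/3}$.
Since $\beta=2\e^{-\sqrt d/B}$, we have $T^3\beta\le\varepsilon^2$ for $d\ge d_0$. Lemma
\ref{lem:time} now shows that $\tmix(\varepsilon)\le T$.
\end{proof}

\end{document}
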